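# Exact last passage formula for harmonically trapped fermions at finite temperature, and the KPZ height at their edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ non-interacting fermions in a one-dimensional harmonic trap, in the canonical ensemble at temperature $T$. Their relation to Kardar-Parisi-Zhang (KPZ) growth is known as an identity in law for $N,T\to\infty$ at fixed $t=N/T^3$. We construct a growth model that reproduces the gas exactly, for every $N$ and $T$. An explicit, almost surely invertible map sends the imaginary-time paths of $N$ independent oscillators to the world lines of $N$ fermions and an independent Mallows permutation. The rightmost fermion becomes a Brownian last passage time in a log-periodic noise. The construction couples all particle numbers. In this coupling, as $T\to\infty$ and then $\epsilon\to0$, the first $\epsilon T^3$ particles determine the Gumbel variable of the known identity, and the remaining ones contribute an independent term with the law of the droplet KPZ height. For the same coupling and small $t$, we prove that the agreement with the KPZ equation does not extend to two times.

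---

Growth models of the Kardar-Parisi-Zhang (KPZ) class [1] are closely tied to free fermions. At zero temperature the tie is exact. Put $N$ spinless fermions in the ground state of $\sum_i(p_i^2+x_i^2)/2$, with $\hbar=k_B=1$. The position of the rightmost one then satisfies [2]

$$
x_{\max}\overset{\rm law}{=}\frac1{\sqrt2}\ \max_{0=s_0\le s_1\le\dots\le s_N=1}\ \sum_{n=1}^N\big[B_n(s_n)-B_n(s_{n-1})\big],\tag{1}
$$

where the $B_n$ are independent Brownian motions. The right-hand side is a last passage time. All the other fermions can be obtained from the same $B_n$ by iterating Pitman's transformation [3–5].

At positive temperature the known relation is asymptotic. Let $h$ solve $\partial_th=\partial_x^2h+(\partial_xh)^2+\sqrt2\,\xi$, with $\xi$ a space-time white noise and narrow wedge (droplet) initial condition. Set $H(t)=h(0,t)+\frac t{12}+\frac12\ln(4\pi t)$. For $N=\lfloor tT^3\rfloor$ fermions at temperature $T$, define

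$$
Y_t=\frac{\sqrt{2N}}{T}\big(x_{\max}-\sqrt{2N}\big)+\frac12\ln(4\pi t).\tag{2}
$$

Dean, Le Doussal, Majumdar and Schehr [6] found that

$$
Y_t\ \longrightarrow\ H(t)+\gamma\qquad\text{in law as }T\to\infty,\tag{3}
$$

where $\gamma$ is an independent Gumbel variable. The fermionic limit was proved by Johansson [7] in the grand canonical ensemble and by Liechty and Wang [8] in the canonical one. It is identified with $H(t)+\gamma$ because both laws are given by the same Fredholm determinant [9]. Le Doussal, Majumdar, Rosso and Schehr [10] used (3) to turn their short time analysis of $H(t)$ into high temperature asymptotics for $x_{\max}$.

How far can this correspondence be improved? It cannot hold verbatim at finite $N$, since $x_{\max}$ has a Gaussian tail and $\gamma$ an exponential one. Is there nevertheless a growth model that gives the gas exactly? Can $\gamma$ and $H(t)$ be found separately inside the gas? Does adding particles reproduce the KPZ evolution in time?

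In this Letter we show that **(1) holds for every $N$ and every $T$, provided the Brownian motions are made log-periodic**. Put $\beta=1/T$ and $\lambda=e^\beta$. A *log-periodic Brownian motion* has standard Brownian increments on $[1,\lambda^2]$ and obeys

$$
B(\lambda^2s)=\lambda B(s),\qquad s\ge0.\tag{4}
$$

These two conditions determine its law. The formula is one component of a bijection that produces all the world lines of the gas, one particle at a time (Theorem 1). In the resulting coupling, $\gamma$ comes from the first particles and $H(t)$ from the later ones (Theorem 2). The two-time statistics of this coupling differ from those of the KPZ equation at small $t$ (Theorem 3). Complete proofs are in the Supplementary Material.

The closest earlier results at $T>0$ concern lattice fermions. The periodic Schur measure [11] describes infinitely many of them, and it also has the edge limit (3). Through the Sagan-Stanley correspondence [12], its first particle is a last passage time on a cylinder plus an independent shift [13]. That shift is an additional random input, and it is the lattice counterpart of $\gamma$. Here the number of particles is finite, space is continuous, and no extra variable is added. Pitman transformations of paths with periodic increments appear in [14], where they preserve the measure. Our deterministic map is the one used at $T=0$ [4,5]. The new fact is that, under the dilation symmetry (4), its elementary step is two-to-one, with weights $1$ and $\lambda$ on the two branches.

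We start from the path integral description of the gas. One oscillator at temperature $T$ is a *thermal loop* $X(\tau)$, the centered $\beta$-periodic Gaussian process with

$$
\langle X(\tau)X(0)\rangle=\frac{\cosh(\beta/2-\tau)}{2\sinh(\beta/2)},\qquad0\le\tau\le\beta.\tag{5}
$$

The *world lines of $N$ fermions* are $N$ independent thermal loops conditioned on $X_1(\tau)>\dots>X_N(\tau)$ for all $\tau$ [15]. Their values at $\tau=0$ are the particle positions in the canonical ensemble. The change of variables

$$
B(s)=\sqrt{2s}\,X(\tfrac12\ln s)\tag{6}
$$

turns a thermal loop into a log-periodic Brownian motion.

For two loops define the *exchange step*

$$
(X,X')\mapsto(X+m,\ X'-m),\qquad m(\tau)=\sup_{\tau'\le\tau}e^{\tau'-\tau}\big(X'(\tau')-X(\tau')\big)_+ .\tag{7}
$$

On constant loops it sorts two numbers. Call the step *active* if $m\not\equiv0$, in which case $m>0$ everywhere.

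We fill the trap as follows. Suppose that $x^{(n-1)}_1>\dots>x^{(n-1)}_{n-1}$ have been built from $X_1,\dots,X_{n-1}$. Form the list $(X_n,x^{(n-1)}_1,\dots,x^{(n-1)}_{n-1})$. Apply (7) to its entries $(1,2)$, then $(2,3)$, and so on up to $(n-1,n)$. Call the result $x^{(n)}$, and let $d_n$ be the number of active steps.

**Theorem 1.** *Let $N\ge1$ and $0<T<\infty$, and let $X_1,\dots,X_N$ be independent thermal loops.*

*(a) $x^{(N)}$ has the law of the world lines of $N$ fermions.*

*(b) The variables $x^{(N)},d_1,\dots,d_N$ are independent, and almost surely they determine $X_1,\dots,X_N$. Moreover*

$$
{\rm Prob}(d_n=d)=\frac{\lambda-1}{\lambda^n-1}\,\lambda^d,\qquad0\le d\le n-1.\tag{8}
$$

*(c) Successive fillings interlace: $x^{(n)}_k\ge x^{(n-1)}_k\ge x^{(n)}_{k+1}$. With $B_n$ related to $X_n$ by (6),*

$$
x^{(N)}_1(\tau)=\frac{e^{-\tau}}{\sqrt2}\ \max_{0=s_0\le\dots\le s_N=e^{2\tau}}\ \sum_{n=1}^N\big[B_n(s_n)-B_n(s_{n-1})\big].\tag{9}
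$$

The numbers $d_n$ form the inversion table of a permutation $\sigma$. By (8), its law is the Mallows law [16], proportional to $e^{{\rm inv}(\sigma)/T}$. So $N$ distinguishable oscillators split exactly into $N$ fermions and an independent permutation. As $T\to\infty$ the permutation becomes uniform, as for classical order statistics. As $T\to0$ it freezes, which is why it does not appear in [2–5].

One consequence is a quantum version of Rényi's theorem on records [17]. The $n$-th particle displaces the leftmost fermion exactly when $d_n=n-1$. These events are independent, with probabilities

$$
\frac{1-e^{-1/T}}{1-e^{-n/T}},\tag{10}
$$

which tend to the classical value $1/n$ as $T\to\infty$. Part (a) also has an analogue for every finite reflection group, in particular for a trap with a hard wall at its center (Theorem 4 in the Supplementary Material).

The mechanism is already visible for $N=2$. The step (7) changes only the relative coordinate $D=(B-B')/\sqrt2$. By Pitman's theorem, the increments of $D$ over one period are encoded by a Bessel path $\rho$, with endpoint $b$, and a number $J$ uniform on $[0,b]$. The loops are ordered exactly when $J<b/(\lambda+1)$. Otherwise the step keeps $\rho$ and acts by

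$$
J\mapsto(b-J)/\lambda.\tag{11}
$$

This affine map sends the unordered range of $J$ onto the ordered range. The output is therefore uniform on the ordered range, which is the fermionic law. As a check, the output has $D(1)=bU$, with $U$ uniform on $[\frac1{\lambda+1},\frac1{\lambda-1}]$. Averaging over the Maxwell law of $b$ shows that $x=(x_1-x_2)/\sqrt2$ has density proportional to $e^{-x^2\tanh(\beta/2)}-e^{-x^2\coth(\beta/2)}$. This is the diagonal of the antisymmetrized oscillator propagator.

*The KPZ height at the edge.* One infinite sequence of loops defines all the $Y_t$ of (2) on a common probability space, with $x_{\max}=x_1^{(N)}(0)$. We can therefore subtract them. Below, convergence "as $T\to\infty$ and then $\epsilon\to0$" means that every choice of subsequential limit laws in $T$ converges as $\epsilon\to0$.

**Theorem 2.** *Fix $t>0$. In this coupling, as $T\to\infty$ and then $\epsilon\to0$,*

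$$
\big(Y_\epsilon,\ Y_t-Y_\epsilon\big)\ \longrightarrow\ \big(\gamma,\ H(t)\big)\qquad\text{in law},\tag{12}
$$

*with independent components.*

The Gumbel term is thus fixed by a vanishing fraction of the particles, and the same term serves for every $t$. In (3), its exponential tail hides the right tail $\frac43H^{3/2}$ of the short time rate function of [10]. The difference in (12) has the limit law of $H(t)$ itself.

One might now expect $t\mapsto Y_t-Y_\epsilon$ to converge to the KPZ height as a process. This is false.

**Theorem 3.** *In the same coupling, as $T\to\infty$ and then $t\to0$, the increment $(\pi t/2)^{-1/4}(Y_{2t}-Y_t)$ converges to a centered Gaussian of variance*

$$
\sqrt2-1=0.414\ldots\tag{13}
$$

*As $t\to0$, the KPZ increment $(\pi t/2)^{-1/4}(H(2t)-H(t))$ converges to a centered Gaussian of variance*

$$
\sqrt2+1-\frac8{3\sqrt3}=0.874\ldots\tag{14}
$$

*Hence, for every sufficiently small fixed $t$, the pair $(Y_t,Y_{2t})$ does not converge in law to $(\gamma+H(t),\gamma+H(2t))$ along any sequence $T\to\infty$.*

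The reason is geometric. The rightmost world line is an interface growing on the imaginary-time circle. At small $t$ its width is at most of order $t^{1/2}$, while the increments of its height are of order $t^{1/4}$. Successive increments are then almost independent. For the KPZ equation on the line they are negatively correlated.

In conclusion, the correspondence used in [10] can be improved to an exact representation of harmonically trapped fermions by a growth model, at all particle numbers and temperatures. The representation separates the two terms of (3), and it yields a process that has the one-time laws of the KPZ height but different two-time laws. We have not determined these two-time laws at fixed $t$, and Theorem 3 does not exclude other couplings of the particle numbers. Anharmonic traps also remain open.

---

# SUPPLEMENTARY MATERIAL

Sections 1–3 prove Theorem 1, and Section 4 extends it to reflection groups. Sections 5 and 6 prove Theorems 2 and 3.

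## 1. Thermal loops as log-periodic Brownian motions

Let $\mathcal S$ be the space of continuous functions on $[0,\infty)$ that satisfy (4). They vanish at $0$, and strict inequalities between them always refer to $s>0$. The map (6) is an order-preserving linear bijection from continuous $\beta$-periodic functions onto $\mathcal S$.

Put $\Theta=\lambda^2-1$. An element $B\in\mathcal S$ is determined by its increments $w(u)=B(1+u)-B(1)$, $0\le u\le\Theta$, because (4) forces

$$
B(1)=\frac{w(\Theta)}{\lambda-1}.\tag{S1}
$$

Every continuous $w$ with $w(0)=0$ occurs. If $w$ is a standard Brownian motion, then for $1\le s\le s'\le\lambda^2$,

$$
\langle B(s)B(s')\rangle=\frac{\lambda+1}{\lambda-1}+\frac{s+s'-2}{\lambda-1}+s-1=\frac{\lambda s+s'}{\lambda-1}.
$$

Equations (5) and (6) give the same covariance, so the two Gaussian laws agree. We write $\mathbb P$ for this law and for its products.

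In these variables, the step (7) reads

$$
(f,g)\mapsto(f+m,\ g-m),\qquad m(s)=\max_{[0,s]}(g-f).\tag{S2}
$$

Let $\mathcal W_N\subset\mathcal S^N$ be the set where $f_1>\dots>f_N$. The law of the fermion world lines is $\mathbb P(\,\cdot\,|\mathcal W_N)$.

We recall why this is the canonical ensemble. Let $g_\beta$ be the imaginary-time propagator of one oscillator and $\mathcal Z_1$ its trace. By the Karlin-McGregor formula, the positions at $\tau=0$ have density $\mathcal Z_1^{-N}\det[g_\beta(x_i,x_j)]$ on the event $\mathcal W_N$. This determinant is proportional to the diagonal of the $N$-fermion Gibbs operator.

## 2. Exchange of two lines

For $D\in\mathcal S$ define

$$
M(s)=-\min_{[0,s]}D,\qquad\mathcal PD=D+2M.
$$

Both functions belong to $\mathcal S$. Let $\mathcal S^+$ be the set where $D>0$, and $\mathcal S^-$ the set where $D$ takes a negative value. Outside $\mathcal S^-$ we have $M\equiv0$. On $\mathcal S^-$, (4) shows that $M>0$ and that $D$ is unbounded below.

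**Lemma 1.** *The set $\mathcal S^+\cup\mathcal S^-$ has probability one. The map $\mathcal P$ is a bijection from $\mathcal S^-$ onto $\mathcal S^+$, with inverse $R\mapsto R(s)-2\min_{[s,\infty)}R$. For every Borel set $A\subset\mathcal S^+$,*

$$
\mathbb P\big(D\in\mathcal S^-,\ \mathcal PD\in A\big)=\lambda\,\mathbb P(A).\tag{S3}
$$

*Proof.* Let $D\in\mathcal S^-$ and $R=\mathcal PD$. Then $R\ge M>0$, so $R(s')\ge M(s)$ for $s'\ge s$. Equality holds at the first $s'\ge s$ with $D(s')=-M(s)$. Hence $M(s)=\min_{[s,\infty)}R$.

Conversely, let $R\in\mathcal S^+$. It tends to infinity, so $K(s)=\min_{[s,\infty)}R$ is a nondecreasing element of $\mathcal S^+$. The path $D=R-2K$ satisfies $D(s')\ge-K(s')\ge-K(s)$ for $s'\le s$. Equality holds at the last $s'\le s$ with $R(s')=K(s)$. Thus $M=K$, so $D\in\mathcal S^-$ and $\mathcal PD=R$.

To compute the measure, let $w$ be the increments of $D$, and put

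$$
j(u)=-\min_{[0,u]}w,\qquad\rho=w+2j,\qquad J=j(\Theta),\qquad b=\rho(\Theta).
$$

We use Pitman's theorem [3] in the following form: given the whole path $\rho$ on $[0,\Theta]$, the variable $J$ is uniform on $[0,b]$. The path $w$ is recovered from

$$
w=\rho-2j,\qquad j(u)=\min\Big(J,\ \min_{[u,\Theta]}\rho\Big).\tag{S4}
$$

Indeed $\rho\ge j$, and $\rho$ equals $j(u)$ at the first time in $[u,\Theta]$ at which $w=-j(u)$. If there is no such time, then $J=j(u)$. Write $D_{\rho,J}$ for the element of $\mathcal S$ with increments (S4).

By (S1), $D(1)=(b-2J)/(\lambda-1)$. Therefore

$$
\min_{[1,\lambda^2]}D=D(1)-J=\frac{b-(\lambda+1)J}{\lambda-1}.
$$

So $D\in\mathcal S^+$ when $J<b/(\lambda+1)$, and $D\in\mathcal S^-$ when $J>b/(\lambda+1)$. Equality has probability zero.

Suppose that $D\in\mathcal S^-$. Its minimum over $[0,\lambda^2]$ is attained in $[1,\lambda^2]$, so $M(1)=M(\lambda^2)/\lambda=(J-D(1))/\lambda$. Hence

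$$
J':=D(1)+M(1)=\frac{b-J}\lambda<J.
$$

Next,

$$
M(1+u)=\max\big(M(1),\,j(u)-D(1)\big)=M(1)+(j(u)-J')_+ .
$$

The increments of $\mathcal PD$ are thus $w+2(j-J')_+=\rho-2\min(j,J')$. Comparison with (S4) gives $\mathcal PD_{\rho,J}=D_{\rho,J'}$, which is (11).

Averaging over $\rho$, the left-hand side of (S3) equals

$$
\Big\langle\frac1b\int_{b/(\lambda+1)}^b1_A\big(D_{\rho,(b-J)/\lambda}\big)\,dJ\Big\rangle
=\lambda\Big\langle\frac1b\int_0^{b/(\lambda+1)}1_A\big(D_{\rho,J'}\big)\,dJ'\Big\rangle=\lambda\,\mathbb P(A).\qquad\blacksquare
$$

For a unit vector $\alpha\in\mathbb R^N$, let $\mathcal P_\alpha$ act on $\mathcal S^N$ by applying $\mathcal P$ to the component along $\alpha$. Call it active when that component lies in $\mathcal S^-$. For $\alpha=(e_k-e_{k+1})/\sqrt2$ this is the step (S2) on entries $(k,k+1)$.

Under $\mathbb P$, the component along $\alpha$ is a log-periodic Brownian motion independent of the orthogonal components. Lemma 1 and Fubini's theorem give the following rule. *If a given sequence of $d$ steps is active throughout on a Borel set $E$, then its composition $\Pi$ is injective on $E$, and*

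$$
\mathbb P(E)=\lambda^d\,\mathbb P(\Pi E).\tag{S5}
$$

An inactive step is the identity. It follows that the preimage of a null set under any finite sequence of steps is null.

## 3. Insertion of a particle and proof of Theorem 1

Let $\eta\in\mathcal W_{n-1}$ and $B\in\mathcal S$. The insertion of $B$ starts from $c_1=B$. For $k=1,\dots,n-1$ it sets

$$
m_k(s)=\max_{[0,s]}(\eta_k-c_k),\qquad\zeta_k=c_k+m_k,\qquad c_{k+1}=\eta_k-m_k.\tag{S6}
$$

It ends with $\zeta_n=c_n$. We put $m_n=0$, and we let $d$ be the number of active steps.

**Lemma 2.** *The output interlaces with $\eta$, and the active steps are exactly $1,\dots,d$. Every pair $(\zeta,d)\in\mathcal W_n\times\{0,\dots,n-1\}$ comes from exactly one pair $(B,\eta)\in\mathcal S\times\mathcal W_{n-1}$.*

*Proof.* We have $\eta_{k+1}-c_{k+1}=\eta_{k+1}-\eta_k+m_k\le m_k$. Since $m_k$ is nondecreasing, this gives $m_{k+1}\le m_k$. The active steps therefore form an initial segment. The definition of $m_k$ gives $\zeta_k\ge\eta_k$. Also $\zeta_{k+1}=\eta_k-m_k+m_{k+1}\le\eta_k$, which proves the interlacing.

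Now fix $(\zeta,d)$. There is at most one preimage, because active steps are injective. To construct it, set $\eta_k=\zeta_{k+1}$ for $k>d$, together with $m_{d+1}=0$ and $c_{d+1}=\zeta_{d+1}$. We undo the steps $k=d,\dots,1$ in turn.

At step $k$ we have $c_{k+1}=\zeta_{k+1}-m_{k+1}$, with $m_{k+1}$ nonnegative and nondecreasing. Hence

$$
\zeta_k-c_{k+1}=(\zeta_k-\zeta_{k+1})+m_{k+1}\in\mathcal S^+ .
$$

By Lemma 1, the pair $(\zeta_k,c_{k+1})$ is the image under an active step of $(c_k,\eta_k)=(\zeta_k-m_k,\ c_{k+1}+m_k)$, where

$$
m_k(s)=\min_{[s,\infty)}(\zeta_k-c_{k+1}).
$$

The minimum is attained, so $m_k>m_{k+1}$. We conclude that $\zeta_{k+1}<\eta_k\le\zeta_k$ for $k\le d$. Together with $\eta_k=\zeta_{k+1}$ for $k>d$, this shows that $\eta\in\mathcal W_{n-1}$.

Take $B=c_1$. In the forward run, the first $d$ steps are active and produce the list $\zeta$. This list is ordered, so the remaining steps are inactive. ∎

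By interlacing, the output is always weakly ordered. By Lemma 1, the weakly ordered lists outside $\mathcal W_n$ form a null set. The output therefore lies in $\mathcal W_n$ for almost every input. Lemma 2 and (S5) give, for $A\subset\mathcal W_n$,

$$
\mathbb P\big\{(B,\eta)\in\mathcal S\times\mathcal W_{n-1}:\ \zeta\in A,\ \text{exactly }d\text{ steps are active}\big\}=\lambda^d\,\mathbb P(A).\tag{S7}
$$

Let $\zeta^{(N)}$ be the image of $x^{(N)}$ under (6). We claim that, for $A\subset\mathcal W_N$ and $0\le\delta_n\le n-1$,

$$
\mathbb P\big(\zeta^{(N)}\in A,\ d_1=\delta_1,\dots,d_N=\delta_N\big)=\lambda^{\delta_1+\dots+\delta_N}\,\mathbb P(A).\tag{S8}
$$

This is trivial for $N=1$. Assume it for $N-1$. On the event that $d_n=\delta_n$ for all $n<N$, the law of $(B_N,\zeta^{(N-1)})$ is $\lambda^{\delta_1+\dots+\delta_{N-1}}$ times the restriction of $\mathbb P$ to $\mathcal S\times\mathcal W_{N-1}$. Then (S7) gives (S8).

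The right-hand side of (S8) is a product. This proves part (a), the independence in (b), and (8). Lemma 2, applied for $n=N,\dots,2$, recovers the loops. Finally, the case $k=1$ of (S6) reads

$$
\zeta_1^{(n)}(s)=\max_{0\le s'\le s}\big[\zeta_1^{(n-1)}(s')+B_n(s)-B_n(s')\big].\tag{S9}
$$

Iterating it gives (9). Theorem 1 is proved. ∎

As a check, summing (S8) gives $\mathbb P(\mathcal W_N)=\prod_{n\le N}(\lambda-1)/(\lambda^n-1)$. This equals $\mathcal Z_N/\mathcal Z_1^N$, where $\mathcal Z_N=e^{-\beta N^2/2}\prod_{n\le N}(1-e^{-\beta n})^{-1}$ is the known partition function of the fermions.

## 4. Hard wall and other reflection groups

Let $W$ be a finite reflection group of $\mathbb R^N$. Denote its unit simple roots by $\alpha_i$, its length function by $\ell$, and its longest element by $\sigma_0$. Let $\mathcal W\subset\mathcal S^N$ be the set of paths that stay in the open chamber for $s>0$.

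We use two deterministic results of [5, §2], valid for continuous paths starting at $0$. First, the composition $\mathcal P_\sigma$ of the maps $\mathcal P_{\alpha_i}$ along a reduced word depends only on the element $\sigma\in W$. Second, $\mathcal P_{\sigma_0}$ sends every path into the closed chamber.

**Theorem 4.** *If $B$ has law $\mathbb P$ on $\mathcal S^N$, then $\mathcal P_{\sigma_0}B$ has law $\mathbb P(\,\cdot\,|\mathcal W)$.*

For the group of signed permutations, the chamber is $x_1>\dots>x_N>0$. This case gives $N$ fermions in a harmonic trap with a hard wall at the origin.

*Proof.* Put $q=1/\lambda$. By the reflection principle, $\mathbb P(\mathcal W)$ is the trace of the Gibbs operator of the $N$-dimensional oscillator on $W$-anti-invariant functions, divided by $\mathcal Z_1^N$. The $k$-th energy level carries the same representation of $W$ as the homogeneous polynomials of degree $k$.

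Let $\nu_1,\dots,\nu_N$ be the degrees of $W$. The anti-invariant polynomials have generating series $q^{\ell(\sigma_0)}\prod_i(1-q^{\nu_i})^{-1}$, and $\sum_\sigma\lambda^{\ell(\sigma)}=\prod_i(\lambda^{\nu_i}-1)/(\lambda-1)$ [18]. Hence

$$
\mathbb P(\mathcal W)\sum_{\sigma\in W}\lambda^{\ell(\sigma)}=1.\tag{S10}
$$

Fix a reference reduced word for each $\sigma$. Let $E_\sigma$ be the set where all steps of this word are active and the output lies in $\mathcal W$. We show that these sets cover almost every path.

Run the reference word of $\sigma_0$ on $B$, and keep only the active steps. They form a reduced word. Otherwise, consider the first step, say $i$, that decreases the length. The element built before it has a reduced word whose last applied step is $i$. The current path is then in the range of $\mathcal P_{\alpha_i}$, so step $i$ is inactive, a contradiction.

Let $\sigma$ be the element obtained in this way. Then $\mathcal P_{\sigma_0}B=\mathcal P_\sigma B$, and almost surely this path lies in $\mathcal W$. Partition the paths according to their active word, and according to which steps of the reference word of $\sigma$ are active. Let $E$ be a piece on which $k$ reference steps are active. Applying (S5) to both words gives

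$$
\mathbb P(E)=\lambda^{\ell(\sigma)}\mathbb P(\mathcal P_\sigma E)=\lambda^k\,\mathbb P(\mathcal P_\sigma E).
$$

So $E$ is null unless $k=\ell(\sigma)$. Almost every path thus lies in $E_\sigma$ for its own $\sigma$. By (S5) and (S10),

$$
1\le\sum_\sigma\mathbb P(E_\sigma)=\sum_\sigma\lambda^{\ell(\sigma)}\mathbb P(\mathcal P_\sigma E_\sigma)\le\mathbb P(\mathcal W)\sum_\sigma\lambda^{\ell(\sigma)}=1 .
$$

Up to null sets, the $E_\sigma$ are therefore disjoint, and each is mapped onto $\mathcal W$. By (S5), each contributes a constant multiple of $\mathbb P|_{\mathcal W}$ to the law of $\mathcal P_{\sigma_0}B$. ∎

## 5. Displacement of the rightmost fermion between two fillings

Write $y_n=x_1^{(n)}$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability as $T\to\infty$. The letter $C$ denotes absolute constants.

We first state the input behind (3). Let $Q_t(s)$ be the Fredholm determinant $\det(I-K_t)$ on $L^2(s,\infty)$, where

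$$
K_t(r,r')=\int_{\mathbb R}\frac{{\rm Ai}(r+u)\,{\rm Ai}(r'+u)}{1+e^{-t^{1/3}u}}\,du .
$$

For $n$ fermions at temperature $T=(n/t)^{1/3}$, Liechty and Wang [8] prove that ${\rm Prob}\big(\sqrt2\,n^{1/6}(x_{\max}-\sqrt{2n})\le s\big)\to Q_t(s)$. By [9], $Q_t(s)=\big\langle\exp\big(-e^{H(t)-st^{1/3}}/\sqrt{4\pi t}\big)\big\rangle$. Together these give (3) when $n=tT^3$ exactly.

The same limit holds for $n=tT^3+O(1)$. Restoring the exact relation changes $\beta$ by $O(T^{-4})$. The $\beta$-derivative of the Gibbs weights has $\ell^1$ norm at most the standard deviation of the energy. The variance of the energy is $\sum_{k\le n}k^2/(4\sinh^2(k\beta/2))=O(T^3)$. The two laws thus differ by $O(T^{-5/2})$ in total variation.

Next we bound the width of the rightmost world line. The use of log-concavity for such bounds follows Wu [20].

**Lemma 3.** *For all $n$ and $T$, $\ \langle\max_\tau|y_n(\tau)-y_n(0)|\rangle\le C\sqrt\beta$.*

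*Proof.* We use the following inequality of Brascamp and Lieb [19]. If a centered Gaussian vector is conditioned on a convex set, the fourth central moment of any linear form does not increase.

Condition $n$ thermal loops to be weakly ordered on the grid $2^{-j}\beta\mathbb Z$. This event is convex and invariant under grid translations, so increments between grid points have mean zero. By (5), the unconditioned variance of $X(\tau)-X(\tau')$ is at most $|\tau-\tau'|$. As $j\to\infty$ the events decrease to $\mathcal W_n$, up to a null set. By Theorem 1(a),

$$
\langle|y_n(\tau)-y_n(\tau')|^4\rangle\le3|\tau-\tau'|^2
$$

for dyadic multiples $\tau,\tau'$ of $\beta$. The largest of the $2^j$ increments at level $j$ then has mean absolute value at most $(3\beta^22^{-j})^{1/4}$. Summing over $j$ and using continuity proves the lemma. ∎

Combining Lemma 3 with (3), for $n=tT^3+O(1)$ we obtain

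$$
\max_\tau\big|y_n(\tau)-\sqrt{2n}\big|=O_P(T^{-1/2}).\tag{S11}
$$

**Lemma 4.** *Fix $0<t'<t$. Then*

$$
Y_t-Y_{t'}=F+\mathcal E+o_P(1),\tag{S12}
$$

*where $F$ is independent of the first $\lfloor t'T^3\rfloor$ loops, and $\langle|\mathcal E|\rangle\le C\sqrt{t'}$.*

*Proof.* Put $n'=\lfloor t'T^3\rfloor$ and $n=\lfloor tT^3\rfloor$. For real $a$ define

$$
G(a)=\max_{0\le s_{n'}\le\dots\le s_n=1}\Big[a\sqrt{s_{n'}}+\frac1{\sqrt2}\sum_{i=n'+1}^n\big(B_i(s_i)-B_i(s_{i-1})\big)\Big].
$$

This function is convex, nondecreasing and $1$-Lipschitz. It does not depend on the first $n'$ loops. By (S9), $y_n(0)$ is the same maximum with $a$ replaced by $y_{n'}(\frac12\ln s_{n'})$. Monotonicity and continuity of $G$ give

$$
y_n(0)=G(a_*)\qquad\text{for some }a_*\in[\min y_{n'},\ \max y_{n'}].\tag{S13}
$$

We take the smallest such $a_*$.

To find the slope of $G$, put $\kappa=\sqrt{2T^3}$ and fix $r>0$. Replace the first $n'$ loops by $\lfloor r^2T^3\rfloor$ fresh independent ones. This leaves $G$ unchanged. Theorem 1, (S11) and (S13) apply to the new system, whose final size is $(r^2+t-t')T^3+O(1)$. Since $G$ is $1$-Lipschitz,

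$$
G(r\kappa)/\kappa\ \longrightarrow\ \sqrt{r^2+t-t'}\qquad\text{in probability}.
$$

The limit has derivative $\sqrt{t'/t}$ at $r=\sqrt{t'}$.

Fix a small $\delta>0$. For large $T$, convexity places every difference quotient of $G$ on $[\sqrt{2n'}-1,\sqrt{2n'}+1]$ between the quotients over $\kappa[\sqrt{t'}-2\delta,\sqrt{t'}-\delta]$ and $\kappa[\sqrt{t'}+\delta,\sqrt{t'}+2\delta]$. Since $\delta$ is arbitrary, all these difference quotients equal $\sqrt{n'/n}+o_P(1)$, uniformly. By (S11), $a_*-\sqrt{2n'}=O_P(T^{-1/2})$. Hence

$$
y_n(0)=G(\sqrt{2n'})+\sqrt{n'/n}\,\big(a_*-\sqrt{2n'}\big)+o_P(T^{-1/2}).
$$

Multiply by $\sqrt{2n}/T=O(T^{1/2})$. This gives (S12) with

$$
F=\frac{\sqrt{2n}}T\big(G(\sqrt{2n'})-\sqrt{2n}\big)+\frac12\ln\frac t{t'},\qquad
\mathcal E=\frac{\sqrt{2n'}}T\big(a_*-y_{n'}(0)\big).
$$

By Lemma 3, $\langle|\mathcal E|\rangle\le\sqrt{2t'T}\cdot C\sqrt\beta=C\sqrt{2t'}$. ∎

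## 6. Limit laws at one and two times

We first recall the short time behavior of $H$ from its Wiener chaos expansion (see Amir, Corwin and Quastel in [9]). One has $\sqrt{4\pi t}\,e^{h(0,t)}=1+\sum_{k\ge1}I_k(t)$, where the terms are orthogonal, $\langle I_k(t)^2\rangle=c_kt^{k/2}$ and $\sum_kc_k<\infty$. Therefore

$$
t^{-1/4}\big(H(t)-I_1(t)\big)\to0\qquad\text{in probability as }t\to0.\tag{S14}
$$

The Gaussian term is $I_1(t)=\sqrt2\int_0^t\!\int p_t(s,x)\,\xi(x,s)\,dx\,ds$, where $p_t(s,\cdot)$ is the centered normal density of variance $2s(1-s/t)$. For $t_1\le t_2$,

$$
\langle I_1(t_1)I_1(t_2)\rangle=\frac1{\sqrt\pi}\int_0^{t_1}\frac{ds}{\sqrt{s(2-s/t_1-s/t_2)}}
=2\sqrt{\frac{t_1}{\pi c}}\,\arcsin\sqrt{\frac c2},\qquad c=1+\frac{t_1}{t_2}.\tag{S15}
$$

In particular $\langle I_1(t)^2\rangle=\sqrt{\pi t/2}$, the second cumulant given in [10]. Below we write $\chi_t(u)=\langle e^{iuH(t)}\rangle$.

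*Proof of Theorem 2.* The Gumbel law has characteristic function $\Gamma(1-iu)$, which never vanishes. Apply Lemma 4 with $t'=\epsilon$. Since $F$ is independent of $Y_\epsilon$, (3) gives

$$
\limsup_{T\to\infty}\ |\Gamma(1-iu)|\,\Big|\chi_t(u)-\chi_\epsilon(u)\,\langle e^{iuF}\rangle\Big|\le C|u|\sqrt\epsilon .
$$

By (S14), $\chi_\epsilon(u)\to1$ as $\epsilon\to0$. Thus $\limsup_T|\langle e^{iuF}\rangle-\chi_t(u)|$ tends to $0$ with $\epsilon$. Using Lemma 4 once more, for all real $u,v$,

$$
\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \Big|\big\langle e^{ivY_\epsilon+iu(Y_t-Y_\epsilon)}\big\rangle-\Gamma(1-iv)\,\chi_t(u)\Big|=0.\tag{S16}
$$

For fixed $\epsilon$ the pair is tight as $T\to\infty$, by (3). Lévy's continuity theorem, applied to its subsequential limit laws, gives (12). ∎

*Proof of Theorem 3.* Let $\Delta=Y_{2t}-Y_t$, which is tight by (3), and let $A=Y_t-Y_\epsilon$ with $\epsilon<t$. The variable $A$ depends only on the first $\lfloor tT^3\rfloor$ loops. Lemma 4 for the times $t$ and $2t$ gives

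$$
\limsup_{T\to\infty}\Big|\langle e^{iu(A+\Delta)}\rangle-\langle e^{iuA}\rangle\langle e^{iu\Delta}\rangle\Big|\le2C|u|\sqrt t .
$$

Since $\Delta$ does not depend on $\epsilon$, we may let $\epsilon\to0$ and use (S16) at both times:

$$
\limsup_{T\to\infty}\Big|\chi_{2t}(u)-\chi_t(u)\,\langle e^{iu\Delta}\rangle\Big|\le2C|u|\sqrt t .
$$

Take $u=v(\pi t/2)^{-1/4}$ with $v$ fixed, and let $t\to0$. The right-hand side is $O(t^{1/4})$. By (S14), $\chi_t(u)\to e^{-v^2/2}$ and $\chi_{2t}(u)\to e^{-\sqrt2\,v^2/2}$. Hence $\langle e^{iu\Delta}\rangle$ tends to $e^{-(\sqrt2-1)v^2/2}$ in the iterated limit, which proves (13).

For the KPZ equation, (S15) with $c=3/2$ gives $\langle I_1(t)I_1(2t)\rangle=\frac4{3\sqrt3}\sqrt{\pi t/2}$. Therefore

$$
\big\langle(I_1(2t)-I_1(t))^2\big\rangle=\Big(\sqrt2+1-\frac8{3\sqrt3}\Big)\sqrt{\frac{\pi t}2},
$$

and (S14) proves (14).

The two Gaussian limits differ. For all sufficiently small $t$, no subsequential limit law of $Y_{2t}-Y_t$ can thus be the law of $H(2t)-H(t)$. This proves the last assertion. ∎
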